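# Selfnormalization and optimal inference for convex functionals at almost all sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing followed by bias correction makes the supremum norm of a mean change accessible to selfnormalization, but so far only for special shapes of the extremal set. We determine how far this approach can be taken. For any convex Lipschitz functional on a separable Banach space, and errors obeying a weak invariance principle, we construct an estimator that is asymptotically linear at every nonzero contrast, provided the sample size avoids an exceptional set. This set depends on the contrast and has logarithmic density zero, uniformly in the contrast. No smoothness or margin condition is needed. On classes of contrasts with nondegenerate long-run variance, the associated selfnormalized test has uniform asymptotic level along all sample sizes and is asymptotically exact outside the exceptional set. On such classes, for independent Gaussian errors with known or suitably estimated covariance, a studentized version attains the Neyman–Pearson power envelope outside the exceptional set. Exceptions are unavoidable: for the supremum norm, no estimator is asymptotically linear, and no locally uniformly valid procedure attains the envelope, at all smooth contrasts along sets of natural density one. Finally, we characterize the classes on which deterministic smoothing can linearize a continuous functional along all sample sizes.

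## 1 Introduction

Selfnormalization (Shao, 2010; Shao and Zhang, 2010) removes the long-run variance from the limit distribution of a time series statistic. The usual argument needs an asymptotically linear estimator, because then a single unknown scale appears in both the estimator and the normalizer. Dette, Kokot and Volgushev (2020) used this principle to test relevant hypotheses for functional data in the $L^2$ norm.

The supremum norm is harder. Let $d\in C([0,1])$ be the difference of the mean functions before and after a break, and consider

$$H_0(\Delta):\|d\|_\infty\le\Delta\qquad\text{versus}\qquad H_1(\Delta):\|d\|_\infty>\Delta .$$

The limit of the plug-in estimator is a Gaussian supremum over the extremal set $\mathcal E(d)=\{t:|d(t)|=\|d\|_\infty\}$ (Dette, Kokot and Aue, 2020; Cárcamo, Cuevas and Rodríguez, 2020). Such limits can be calibrated by estimating the directional derivative and bootstrapping (Fang and Santos, 2019; Namkoong, 2026). They can also be avoided by learning a direction from one part of the sample and evaluating it on another (Luedtke and van der Laan, 2016; Zhang and Shao, 2026).

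Bastian (2026) showed that linearity itself can be restored. He replaces the norm by a log-sum-exp functional and combines three smoothing levels to cancel the bias. This works when $\mathcal E(d)$ consists of finitely many nondegenerate extrema. It also works when $\mathcal E(d)$ has positive measure and the near-extremal sets have a power law volume expansion. Similarly, Whitehouse et al. (2025) linearize optimal policy values by smoothing under a margin condition.

Two questions remain. Can conditions of this kind be removed? And can the resulting inference be optimal? The second question is delicate, since regular estimators do not exist at points of nondifferentiability (Hirano and Porter, 2012).

We answer both questions for all convex Lipschitz functionals. We smooth with a bounded quadratic penalty. The smoothing error, divided by the smoothing level, is then a bounded monotone function of that level. After one extrapolation step, the relative bias is an increment of this function. The bias therefore has a fixed sign, which protects the level of the test. It is also summable over scales, so a given contrast can spoil only few sample sizes.

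Our contributions are the following.

1. Under a weak invariance principle, our estimator is asymptotically linear at every $d\neq0$ outside a set $\mathcal N(d)$ of sample sizes. The sum of $1/n$ over $n\in\mathcal N(d)$, $n\le N$, can be made to grow arbitrarily slowly, uniformly in $d$ (Theorem 2.2).
2. On classes with nondegenerate variance, the selfnormalized test has uniform asymptotic level along all sample sizes and is asymptotically exact outside $\mathcal N(d)$ (Theorem 2.3).
3. On such classes, for independent Gaussian errors and with the covariance as penalty, a single lower confidence bound asymptotically attains the Neyman–Pearson envelope at every $d$, outside $\mathcal N(d)$ (Theorem 2.6).
4. For the supremum norm, the exceptional sets in 1 and 3 cannot be reduced to natural density zero by any procedure (Theorem 2.7). Linearization by deterministic smoothing along all sample sizes is possible exactly under a countably piecewise form of Hadamard differentiability (Theorem 2.8).

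Several ingredients are known. The smoothing goes back to Moreau (1965) and Nesterov (2005), and convergence of its gradient to the smallest subgradient is classical (Brézis, 1973). Extrapolation in a regularization parameter is studied by Bach (2021), and by Liu, Bunea and Niles-Weed (2025) for solutions of linear programs. Counting bad scales with a monotone quantity is the idea behind quantitative differentiation (Cheeger, 2012).

Concerning optimality, Rieder (2014) studies one-sided bounds over tangent cones, and Goldenshluger, Juditsky and Nemirovski (2015) test convex hypotheses through closest points. Ponomarev and Semenova (2024) use mixtures of policies to gain precision, and Xu and Guo (2025) derive a variance bound for optimal treatment values with ties. We are not aware of earlier linearization or optimality results that cover every convex Lipschitz functional without conditions on its local geometry.

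## 2 Methodology

Let $(E,\|\cdot\|)$ be a separable Banach space and $B^*$ the closed unit ball of its dual. We observe

$$X_i=\mu_1+\epsilon_i\quad(1\le i\le k_0),\qquad X_i=\mu_2+\epsilon_i\quad(k_0<i\le n),$$

where $k_0=\lfloor n\tau_0\rfloor$ and $\tau_0\in(\vartheta,1-\vartheta)$ for a known $\vartheta>0$. Put $d=\mu_1-\mu_2$ and $\tau_n=k_0/n$. The error process is fixed while $d$ varies. We write $\mathbb P_d$ for the law with $\mu_1=d$ and $\mu_2=0$. The statistics we construct are invariant under a common shift of the data.

The parameter of interest is $\phi(d)$, where $\phi:E\to\mathbb R$ is convex and, after rescaling, 1-Lipschitz. With $\phi^*(\ell)=\sup_x\{\ell(x)-\phi(x)\}$ we have

$$\phi(x)=\max_{\ell\in B^*}\{\ell(x)-\phi^*(\ell)\},$$

and the maximizers form the subdifferential $\partial\phi(x)$. For the supremum norm on $C([0,1])$, the ball $B^*$ consists of the signed measures of total variation at most one, and $\phi^*=0$ on it.

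Let $\hat k_n$ maximize $\|\sum_{i\le k}(X_i-\overline X_n)\|$ over $\vartheta n\le k\le(1-\vartheta)n$, and put $\hat\tau_n=\hat k_n/n$. Let $\hat d_n$ be the mean of the first $\hat k_n$ observations minus the mean of the others. Define $\tilde d_n$ in the same way with $k_0$ in place of $\hat k_n$. The variable $G_n=\sqrt n(\tilde d_n-d)$ is a weighted sum of the errors alone.

**The estimator.** An *energy* is a seminorm on $E^*$ of the form $|\ell|^2=\mathbb E\,\ell(\xi)^2$, where $\xi$ is a random element of $E$ with $\mathbb E\|\xi\|^2<\infty$. On $C([0,1])$ it takes the form $|\ell|^2=\iint K\,d\ell\,d\ell$ with $K(s,t)=\mathbb E\,\xi(s)\xi(t)$. Fix an energy and put $\kappa=\sup_{\ell\in B^*}|\ell|$. For $\lambda>0$ define

$$\Psi_\lambda(x)=\max_{\ell\in B^*}\Big\{\ell(x)-\phi^*(\ell)-\frac\lambda2|\ell|^2\Big\},\qquad \mathcal L_\lambda=2\Psi_\lambda-\Psi_{2\lambda}. \tag{2.1}$$

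Let $\ell_{\lambda,x}$ be any maximizer in (2.1). For curves on a grid and the supremum norm, (2.1) is a quadratic program over an $\ell^1$ ball. We take $\lambda_n=b_n/\sqrt n$ for a slowly diverging sequence $b_n$, and set

$$m_{n,x}=2\ell_{\lambda_n,x}-\ell_{2\lambda_n,x}.$$

The energy may be replaced by a data-dependent, shift-invariant energy $|\cdot|_n$. We denote by $\widehat M_n$ and $\hat m_n$ the quantities $\mathcal L_{\lambda_n}(\hat d_n)$ and $m_{n,\hat d_n}$ computed with $|\cdot|_n$, using measurable choices of the maximizers.

**Assumptions 2.1.**

- **(A1)** Let $\mathbb U_n$ be the linear interpolation of $\mathbb U_n(k/n)=n^{-1/2}\sum_{i\le k}\epsilon_i$. Then $\mathbb U_n$ converges weakly in $C([0,1];E)$ to a centered Brownian motion $\mathbb B$. We write $\sigma^2(\ell)=\mathbb E\,\ell(\mathbb B(1))^2$.
- **(A2)** If $|\ell|=0$, then $\sigma(\ell)=0$.
- **(A3)** The sequence $b_n>0$ is nondecreasing, $b_nn^{-1/4}$ is nonincreasing, $b_n\to\infty$ and $b_n^2=o(\log n)$.
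- **(A4)** With $\eta_n=\sup_{\ell\in B^*}\big||\ell|_n^2-|\ell|^2\big|$, we have $b_n\eta_n=o_{\mathbb P}(1)$ uniformly in $\|d\|\ge c_0$, for every $c_0>0$.

With a suitable fixed energy, only (A1) restricts the data. Indeed, (A4) is void if $|\cdot|_n=|\cdot|$, and (A2) holds whenever the energy is a norm. Examples are $K(s,t)=e^{-|s-t|}$ on $C([0,1])$ and, in general, $|\ell|^2=\sum_j2^{-j}\ell(x_j)^2$ with $(x_j)$ dense in the unit ball. For an estimated kernel, $\eta_n\le\|\widehat K_n-K\|_\infty$. Condition (A3) allows $b_n=(1+\log n)^{1/4}$ as well as arbitrarily slow divergence.

Define the scaled bias and the exceptional set by

$$\gamma_n(d)=\sqrt n\{\phi(d)-\mathcal L_{\lambda_n}(d)\},\qquad \mathcal N(d)=\{n:\gamma_n(d)>1/b_n\}.$$

Let $\ell_d$ be an element of $\partial\phi(d)$ with least energy.

**Theorem 2.2 (Linearization at almost all sample sizes).** *Suppose Assumptions 2.1 hold.*

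*(i) For all $d\in E$ and all $n,N$, we have $0\le\gamma_n(d)\le\kappa^2b_n$ and*

$$\sum_{n\in\mathcal N(d),\ n\le N}\frac1n\le4\kappa^2b_N^2. \tag{2.2}$$

*The right side is $o(\log N)$, so $\mathcal N(d)$ has logarithmic density zero, uniformly in $d$.*

*(ii) For every $c_0>0$, uniformly in $\|d\|\ge c_0$,*

$$\sqrt n\{\widehat M_n-\phi(d)\}=m_{n,d}(G_n)-\gamma_n(d)+o_{\mathbb P}(1).$$

*(iii) For every fixed $d\ne0$, as $n\to\infty$ outside $\mathcal N(d)$,*

$$\sqrt n\{\widehat M_n-\phi(d)\}=\ell_d(G_n)+o_{\mathbb P}(1)\ \overset d\longrightarrow\ N\Big(0,\frac{\sigma^2(\ell_d)}{\tau_0(1-\tau_0)}\Big).$$

The log-sum-exp functional has a representation like (2.1) with relative entropy as the penalty. Entropy is unbounded, and is infinite at point masses. The geometry-free bound (2.2) comes from using a bounded penalty instead.

### 2.1 Selfnormalized inference

We use the projected normalizer of Bastian (2026), with $\hat m_n$ as the projection. Center each observation by the mean of its estimated segment, and let $R_q$ be the sum of the first $q$ residuals. Put

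$$\widehat V_n=\frac1{\hat k_n(n-\hat k_n)}\sum_{q=1}^n\hat m_n(R_q)^2 .$$

Let $Z$ be standard normal and $B_1^0,B_2^0$ standard Brownian bridges, all independent. Define

$$D_\tau^2=\tau^2\int_0^1B_1^0(u)^2du+(1-\tau)^2\int_0^1B_2^0(u)^2du,$$

and let $q_{1-\alpha}(\tau)$ be the $(1-\alpha)$-quantile of $Z/D_\tau$, for $\alpha\in(0,1/2)$. Our lower confidence bound and confidence interval are

$$L_n=\widehat M_n-q_{1-\alpha}(\hat\tau_n)\sqrt{\widehat V_n/n},\qquad I_n=\Big[\widehat M_n\pm q_{1-\alpha/2}(\hat\tau_n)\sqrt{\widehat V_n/n}\Big].$$

We reject the hypothesis $\phi(d)\le\Delta$ when $L_n>\Delta$.

Put $s_n(d)=\sigma(m_{n,d})/\sqrt{\tau_0(1-\tau_0)}$. We call $\mathcal D\subset E$ *nondegenerate* if

$$\inf_{d\in\mathcal D}\|d\|>0\qquad\text{and}\qquad\liminf_n\inf_{d\in\mathcal D}s_n(d)>0.$$

By Lemma 3.4, a single point $d\ne0$ with $\sigma(\ell_d)>0$ is nondegenerate. If $\sigma$ is a norm, so is every compact set containing neither $0$ nor a minimizer of $\phi$. Below, suprema of approximation errors over empty sets are zero.

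**Theorem 2.3 (Selfnormalized inference).** *Suppose Assumptions 2.1 hold and $\mathcal D$ is nondegenerate. With $\Pi(x)=\mathbb P\{Z+x>q_{1-\alpha}(\tau_0)D_{\tau_0}\}$,*

$$\sup_{d\in\mathcal D}\sup_{\Delta\in\mathbb R}\left|\mathbb P_d(L_n>\Delta)-\Pi\Big(\frac{\sqrt n\{\phi(d)-\Delta\}-\gamma_n(d)}{s_n(d)}\Big)\right|\longrightarrow0. \tag{2.3}$$

*Moreover, the following statements hold.*

*(i) Along all sample sizes, $\limsup_n\sup_{d\in\mathcal D}\mathbb P_d\{L_n>\phi(d)\}\le\alpha$.*

*(ii) The power tends to one uniformly over $d\in\mathcal D$ with $\phi(d)\ge\Delta+(\kappa^2+1)b_n/\sqrt n$.*

*(iii) Uniformly over $d\in\mathcal D$ with $n\notin\mathcal N(d)$, we have $\mathbb P_d\{L_n>\phi(d)\}\to\alpha$ and $\mathbb P_d\{\phi(d)\in I_n\}\to1-\alpha$. Consequently,*

$$\sup_{d\in\mathcal D}\ \frac1{\log N}\sum_{n\le N}\frac1n\Big|\mathbb P_d\{\phi(d)\in I_n\}-(1-\alpha)\Big|\longrightarrow0 .$$

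The last statement is compatible with the nonexistence of regular estimators. At each sample size there may be contrasts for which $I_n$ fails, but no contrast is affected at more than a vanishing fraction of scales.

For many contrasts there are only finitely many exceptions.

**Proposition 2.4 (Polynomial growth).** *Let $\phi$ be the supremum norm on $C([0,1])$ and suppose (A3) holds. Assume that the energy satisfies $|\delta_s-\delta_t|\le C|s-t|^\varrho$, where $\delta_t$ denotes evaluation at $t$. If $d\ne0$ and*

$$\|d\|_\infty-|d(t)|\ge c\operatorname{dist}(t,\mathcal E(d))^p,\qquad t\in[0,1],$$

*then $\mathcal N(d)$ is finite. Here $C,c,\varrho,p$ are arbitrary positive constants.*

The procedure does not use $c$ or $p$, and $\mathcal E(d)$ may be any nonempty closed set. The proposition covers isolated extrema of any finite order and both contrasts simulated by Bastian (2026). His volume condition for flat extrema does not imply this growth condition.

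**Remark 2.5 (On uniform validity).**

(1) Let $\phi$ be the norm, let $\Delta>0$, and suppose $\sigma$ is a norm. Then the level holds uniformly on every compact subset of the null hypothesis, including near $d=0$. Indeed, $\widehat M_n\le\|\hat d_n\|\le\|d\|+O_{\mathbb P}(n^{-1/2})$ uniformly in $d$. This handles $\|d\|\le\Delta/2$, and Theorem 2.3 handles the rest.

(2) The three-level log-sum-exp test does not have this property. It uses inverse temperatures $c_i\beta_n$, where $1=c_1<c_2<c_3$, $\beta_n\to\infty$ and $\beta_n=o(\sqrt n)$. Its weights satisfy $a_1>0$, $\sum a_i=1$ and $\sum a_i/c_i=0$. Let $d_n$ equal $\Delta$ on $[0,1/3]$, zero at $1/2$ and $\Delta-x/\beta_n$ on $[2/3,1]$, with linear interpolation. Direct integration shows that $\beta_n$ times the bias converges to

$$\sum_{i=1}^3\frac{a_i}{c_i}\log(1+e^{-c_ix}),$$

which is positive for large $x$. The smoothed functionals are uniformly Lipschitz and the normalizer is bounded in probability. Hence the rejection probability tends to one along this convergent sequence of null contrasts. The sequence lies outside the assumptions of Bastian (2026).

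### 2.2 Attaining the power envelope

We now take the long-run variance as the energy, so that $|\cdot|=\sigma$. Then $\ell_d$ is a subgradient of least variance. For the supremum norm,

$$\sigma^2(\ell_d)=\min_\nu\iint \operatorname{sgn}d(s)\operatorname{sgn}d(t)\,K(s,t)\,\nu(ds)\,\nu(dt),$$

where $K$ is the long-run covariance kernel and $\nu$ ranges over probability measures on $\mathcal E(d)$. Thus the estimator weights the extremal set by an equilibrium measure. For Brownian motion errors and the plateau $[1/2,1]$, this variance is $1/2$. The uniform weights produced by log-sum-exp give $2/3$.

Let $\Phi$ be the standard normal distribution function, put $z=\Phi^{-1}(1-\alpha)$, and define

$$L_n^*=\widehat M_n-\frac{z\,|\hat m_n|_n}{\sqrt{n\hat\tau_n(1-\hat\tau_n)}} .$$

For i.i.d. Gaussian errors, let $\pi_n(d,\Delta)$ be the supremum of the power under $\mathbb P_d$ over all tests of level $\alpha$ on $\{(\mu_1,\mu_2):\phi(\mu_1-\mu_2)\le\Delta\}$. These tests may use $k_0$, the covariance and the alternative $d$ itself.

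**Theorem 2.6 (Optimality).** *Suppose the errors are i.i.d. centered Gaussian, Assumptions 2.1 hold with $|\cdot|=\sigma$, and $\mathcal D$ is nondegenerate. Then*

$$\limsup_n\sup_{d\in\mathcal D}\mathbb P_d\{L_n^*>\phi(d)\}\le\alpha,$$

*and*

$$\sup_{d\in\mathcal D:\ n\notin\mathcal N(d)}\ \sup_{\Delta\le\phi(d)}\big|\mathbb P_d(L_n^*>\Delta)-\pi_n(d,\Delta)\big|\longrightarrow0 .$$

In this sense $L_n^*$ is asymptotically uniformly most accurate at almost all sample sizes. By (2.3), the selfnormalized bound $L_n$ built with the same energy has the same noncentrality. It pays only the usual price of scalar selfnormalization, with $\Pi(x)$ in place of $\Phi(x-z)$.

### 2.3 Exceptional sample sizes are unavoidable

In this subsection $\phi$ is the supremum norm on $C([0,1])$. The errors are i.i.d. centered Gaussian, and their Cameron–Martin space contains the Sobolev space $H^1([0,1])$. An example is $\epsilon_i(t)=W_i(1+t)$ with independent standard Brownian motions $W_i$. The covariance and $k_0$ may be known.

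Let $T_n$ be arbitrary measurable functions of the data, and let $\mathcal A\subset\mathbb N$. We use three definitions.

- $T_n$ is *linear at $d$ along $\mathcal A$* if, under $\mathbb P_d$ and for $n\in\mathcal A$,
$$\sqrt n(T_n-\|d\|_\infty)=\sum_{i=1}^n\psi_{n,i}(X_i)+o_{\mathbb P}(1),$$
where the summands are centered and the sum of their variances is bounded. The functions $\psi_{n,i}$ may depend on $d$.
- $T_n$ is *valid* if $\limsup_n\sup_{\mathcal K}\mathbb P(T_n>\|\mu_1-\mu_2\|_\infty)\le\alpha$ for every compact set $\mathcal K$ of pairs with $\mu_1\ne\mu_2$.
- $T_n$ is *optimal at $d$ along $\mathcal A$* if, for every $a>0$ and $\Delta_n=\|d\|_\infty-a/\sqrt n$, we have $\mathbb P_d(T_n>\Delta_n)-\pi_n(d,\Delta_n)\to0$ along $\mathcal A$.

Let $\mathcal S$ be the set of nonzero $C^\infty$ functions whose extremal set contains a nondegenerate interval.

**Theorem 2.7 (Impossibility).** *In this Gaussian model, suppose that one of the following holds.*

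*(a) At each $d\in\mathcal S$, $T_n$ is linear along some set of natural density one.*

*(b) $T_n$ is valid and, at each $d\in\mathcal S$, optimal along some set of natural density one.*

*Then there are a nonzero $d\in C^\infty([0,1])$ and a set of sample sizes of upper natural density at least $1/2$ along which*

$$\sqrt n(T_n-\|d\|_\infty)\longrightarrow-\infty\qquad\text{in }\mathbb P_d\text{-probability}.$$

*The contrasts admitting such a set of sample sizes are residual in $H^1([0,1])$. In particular, neither (a) nor (b) can hold with $\mathcal S$ replaced by $C^\infty([0,1])\setminus\{0\}$.*

A set of integers with finite harmonic sum has natural density zero. Hence (2.2) is sharp in the following sense: its right side may diverge arbitrarily slowly, but no estimator can replace it by a finite bound, even one depending on $d$.

### 2.4 Classes without exceptional sample sizes

Let $\phi:E\to\mathbb R$ be any continuous functional and $\Theta\subset E$ any set. We say that maps $\Gamma_n:E\to\mathbb R$ *linearize $\phi$ on $\Theta$* if for each $d\in\Theta$ there is $\ell\in E^*$ such that

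$$\sqrt n\{\Gamma_n(d+h_n/\sqrt n)-\phi(d)\}\longrightarrow\ell(h)\qquad\text{whenever }h_n\to h. \tag{2.4}$$

This is the hypothesis of the delta method for the estimator $\Gamma_n(\hat d_n)$.

**Theorem 2.8 (Characterization).** *A continuous $\phi$ can be linearized on $\Theta$ if and only if there are closed sets $F_1,F_2,\ldots$ covering $\Theta$ and maps $\phi_k:E\to\mathbb R$ such that $\phi_k=\phi$ on $F_k$ and $\phi_k$ is Hadamard differentiable at each point of $F_k\cap\Theta$.*

For example, the supremum norm cannot be linearized on the continuous functions with at most two extremal points. Those with one extremal point form a dense $G_\delta$ set, so by Baire's theorem some $F_k$ would have interior points. That interior contains a function with exactly two extremal points, where the norm is not Hadamard differentiable. Thus finiteness of the extremal set alone is not enough.

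Our distributional results are asymptotic. They give no rate for the remainder in Theorem 2.2(ii), and we do not study the finite-sample choice of $b_n$.

## 3 Appendix

Closed balls of $E^*$ are weak\* compact and metrizable. If $\ell_j\to\ell$ weak\*, then $|\ell_j-\ell|\to0$ for every energy, by dominated convergence. This applies in particular to $\sigma$. The gap

$$g_d(\ell)=\phi(d)-\ell(d)+\phi^*(\ell)\in[0,\infty]$$

is convex and weak\* lower semicontinuous, and it vanishes exactly on $\partial\phi(d)$. These facts show that $\ell_{\lambda,d}$ and $\ell_d$ exist.

### 3.1 Proof of Theorem 2.2

**Lemma 3.1 (The smoothed functional).** *Fix $d$. Write $\ell_\lambda=\ell_{\lambda,d}$ and $J_\lambda(\ell)=\phi(d)-g_d(\ell)-\frac\lambda2|\ell|^2$. Then:*

*(a) $J_\lambda(\ell)\le\Psi_\lambda(d)-\frac\lambda2|\ell-\ell_\lambda|^2$ for all $\ell\in B^*$.*

*(b) $g_d(\ell_\lambda)\le\lambda\kappa^2/2$ and $|\ell_{2\lambda}|\le|\ell_\lambda|$.*

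*(c) $g_d(\ell_\lambda)+\lambda|\ell_\lambda-\ell_{2\lambda}|^2\le\phi(d)-\mathcal L_\lambda(d)$.*

*(d) $|\ell_\lambda-\ell_d|\to0$ as $\lambda\downarrow0$.*

*Proof.* Since $g_d$ is convex and $|\cdot|^2$ is a quadratic form, for $0<t<1$ we have

$$\Psi_\lambda(d)\ge J_\lambda((1-t)\ell_\lambda+t\ell)\ge(1-t)\Psi_\lambda(d)+tJ_\lambda(\ell)+\frac\lambda2t(1-t)|\ell-\ell_\lambda|^2 .$$

Rearranging, dividing by $t$ and letting $t\downarrow0$ gives (a).

The first part of (b) follows from $J_\lambda(\ell_\lambda)\ge J_\lambda(\ell_d)$. For the second, add the inequalities $J_\lambda(\ell_\lambda)\ge J_\lambda(\ell_{2\lambda})$ and $J_{2\lambda}(\ell_{2\lambda})\ge J_{2\lambda}(\ell_\lambda)$.

By (a) at level $2\lambda$,

$$\Psi_{2\lambda}(d)\ge\phi(d)-g_d(\ell_\lambda)-\lambda|\ell_\lambda|^2+\lambda|\ell_\lambda-\ell_{2\lambda}|^2 .$$

Subtracting this from $2\Psi_\lambda(d)=2\phi(d)-2g_d(\ell_\lambda)-\lambda|\ell_\lambda|^2$ gives (c).

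Finally, (a) with $\ell=\ell_d$ yields $|\ell_\lambda-\ell_d|^2\le|\ell_d|^2-|\ell_\lambda|^2$. By (b), every weak\* limit point of $\ell_\lambda$ as $\lambda\downarrow0$ lies in $\partial\phi(d)$. Hence $\liminf|\ell_\lambda|\ge|\ell_d|$, which proves (d). ∎

**Lemma 3.2 (Functionals of small energy).** *Assume (A1) and (A2). Let $u_n$ be random elements of a fixed ball of $E^*$ with $|u_n|=o_{\mathbb P}(1)$. Then $\sup_r|u_n(\mathbb U_n(r))|=o_{\mathbb P}(1)$.*

*Proof.* For $\eta\ge0$ put $p_\eta(h)=\max\{|\ell(h)|:\ell\in B^*,\ |\ell|\le\eta\}$. These functions are 1-Lipschitz, and by compactness they decrease to $p_0$ as $\eta\downarrow0$.

The set $\{\ell\in B^*:|\ell|=0\}$ has a countable weak\* dense subset. By (A2) and path continuity, it follows that almost surely $p_0(\mathbb B(r))=0$ for all $r$. Dini's theorem then gives $\sup_rp_\eta(\mathbb B(r))\to0$ almost surely. By the portmanteau theorem, for every $\varepsilon>0$,

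$$\lim_{\eta\downarrow0}\limsup_n\mathbb P\Big\{\sup_rp_\eta(\mathbb U_n(r))\ge\varepsilon\Big\}=0 .$$

After rescaling we may assume $u_n\in B^*$. Then $|u_n(h)|\le p_\eta(h)$ for all $h$ on the event $|u_n|\le\eta$, and the claim follows. ∎

For a path $f$, let $H_\tau f$ be $f$ minus its piecewise linear interpolant at $0,\tau,1$.

**Lemma 3.3 (Oracle reduction).** *Under (A1), uniformly in $\|d\|\ge c_0>0$, we have $\hat\tau_n-\tau_0=o_{\mathbb P}(1)$ and*

$$\|\sqrt n(\hat d_n-d)-G_n\|+\max_{q\le n}\|n^{-1/2}R_q-H_{\tau_0}\mathbb U_n(q/n)\|=o_{\mathbb P}(1).$$

*Proof.* Write $C_k=n^{-1}\sum_{i\le k}(X_i-\overline X_n)=w_kd+n^{-1/2}e_k$, where

$$w_k=\frac{\min(k,k_0)}n-\frac{kk_0}{n^2},\qquad e_k=\mathbb U_n(k/n)-\frac kn\mathbb U_n(1).$$

For large $n$ we have $w_{k_0}-w_k\ge\vartheta|k-k_0|/n$. Abbreviate $\hat k=\hat k_n$ and put $t=w_{\hat k}/w_{k_0}\in[0,1]$. Then $C_{\hat k}=tC_{k_0}+n^{-1/2}(e_{\hat k}-te_{k_0})$. The inequality $\|C_{k_0}\|\le\|C_{\hat k}\|$ therefore implies

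$$(1-t)\{\sqrt n\,w_{k_0}\|d\|-2\|e_{k_0}\|\}\le\|e_{\hat k}-e_{k_0}\| .$$

Hence, with probability tending to one uniformly,

$$\frac{\vartheta\,\|d\|\,|\hat k-k_0|}{2\sqrt n}\le\|e_{\hat k}-e_{k_0}\| .$$

The right side is $O_{\mathbb P}(1)$, so $\hat\tau_n$ is uniformly consistent. Asymptotic equicontinuity of $\mathbb U_n$ now shows that the right side is $o_{\mathbb P}(1)$.

Moving the break from $k_0$ to $\hat k$ thus changes each partial sum of the data by at most $\|d\||\hat k-k_0|=o_{\mathbb P}(\sqrt n)$. Up to uniformly negligible terms, $n^{-1/2}R_q$ equals $H_{\hat\tau_n}\mathbb U_n(q/n)$, and $\sqrt n(\hat d_n-d)$ equals

$$\frac{\mathbb U_n(\hat\tau_n)}{\hat\tau_n}-\frac{\mathbb U_n(1)-\mathbb U_n(\hat\tau_n)}{1-\hat\tau_n}.$$

With $\tau_n$ in place of $\hat\tau_n$, this expression is $G_n$. Both expressions are jointly continuous in the break fraction and the path, so (A1) completes the proof. ∎

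*Proof of Theorem 2.2.* (i) Define

$$A(\lambda)=\frac{\phi(d)-\Psi_\lambda(d)}\lambda=\min_{\ell\in B^*}\Big\{\frac{g_d(\ell)}\lambda+\frac{|\ell|^2}2\Big\}.$$

This function is nonincreasing and takes values in $[0,\kappa^2/2]$. It is continuous because $\lambda A(\lambda)$ is concave. Thus $\nu=-dA$ is a measure on $(0,\infty)$ of mass at most $\kappa^2/2$. By the definition of $\mathcal L_\lambda$,

$$\gamma_n(d)=2b_n\{A(\lambda_n)-A(2\lambda_n)\}=2b_n\,\nu((\lambda_n,2\lambda_n]). \tag{3.1}$$

This gives $0\le\gamma_n(d)\le\kappa^2b_n$.

Fix $s>0$ and consider the integers $n$ with $\lambda_n<s\le2\lambda_n$. If $n_0$ is the smallest of them, then by (A3) each satisfies

$$\frac12<\frac{\lambda_n}{\lambda_{n_0}}\le\Big(\frac{n_0}n\Big)^{1/4}.$$

They therefore lie in $[n_0,16n_0)$, and their harmonic sum is at most $1+\log16<4$. By (3.1) and Tonelli's theorem,

$$\sum_{n\ge1}\frac{\gamma_n(d)}{nb_n}\le8\,\nu((0,\infty))\le4\kappa^2 .$$

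For $n\in\mathcal N(d)$ with $n\le N$ we have $1<b_N^2\gamma_n(d)/b_n$. This proves (2.2).

(ii) It suffices to treat an arbitrary sequence $d=d_n$ with $\|d_n\|\ge c_0$. Let $\lambda\in\{\lambda_n,2\lambda_n\}$, $\ell=\ell_{\lambda,d}$ and $y=\hat d_n-d$. Let $\widehat\Psi$ and $\hat\ell$ be the value and the maximizer in (2.1) at $\hat d_n$ with energy $|\cdot|_n$.

Insert $\ell$ in the empirical problem, and apply Lemma 3.1(a) to $\hat\ell$. This gives

$$\ell(y)-\frac{\lambda\eta_n}2\ \le\ \widehat\Psi-\Psi_\lambda(d)\ \le\ \hat\ell(y)-\frac\lambda2|\hat\ell-\ell|^2+\frac{\lambda\eta_n}2 . \tag{3.2}$$

Comparing the outer terms and using Lemma 3.3, we obtain

$$|\hat\ell-\ell|^2\le\frac{4\sqrt n\|y\|}{b_n}+2\eta_n=o_{\mathbb P}(1). \tag{3.3}$$

The variable $G_n$ is a linear combination of two values of $\mathbb U_n$ with bounded coefficients. Lemmas 3.2 and 3.3 thus give $\sqrt n(\hat\ell-\ell)(y)=o_{\mathbb P}(1)$. By (3.2) and (A4),

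$$\sqrt n\{\widehat\Psi-\Psi_\lambda(d)\}=\ell(G_n)+o_{\mathbb P}(1).$$

Combining the two values of $\lambda$ proves (ii).

(iii) Lemma 3.1(d) gives $|m_{n,d}-\ell_d|\to0$, so Lemma 3.2 allows us to replace $m_{n,d}$ by $\ell_d$ in (ii). Outside $\mathcal N(d)$ the bias is at most $1/b_n$. The normal limit follows from (A1). ∎

### 3.2 Proof of Theorem 2.3

**Lemma 3.4 (Nondegenerate classes).** *Assume (A1)–(A3). A single point $d\ne0$ with $\sigma(\ell_d)>0$ is nondegenerate. If $\sigma$ is a norm, every compact set containing neither $0$ nor a minimizer of $\phi$ is nondegenerate.*

*Proof.* For fixed $d$, each weak\* limit point $m$ of $m_{n,d}$ satisfies $|m-\ell_d|=0$. By (A2), $\sigma(m)=\sigma(\ell_d)$. This proves the first claim.

For the second, take a subsequence along which $d_n\to d$ in the compact set, and $\ell_{\lambda_n,d_n}\to\ell$ and $\ell_{2\lambda_n,d_n}\to\ell'$ weak\*. Lemma 3.1(b) and lower semicontinuity of $\phi^*$ give $\ell\in\partial\phi(d)$ and $|\ell'|\le|\ell|$. Since $d$ is not a minimizer, $\ell\ne0$. By (A2) the energy is a norm, so $|2\ell-\ell'|\ge|\ell|>0$. Hence $\sigma(m_{n,d_n})\to\sigma(2\ell-\ell')>0$. ∎

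*Proof of Theorem 2.3.* Take arbitrary sequences $d_n\in\mathcal D$ and $\Delta_n$, and let $x_n$ be the argument of $\Pi$ in (2.3). Every subsequence has a further subsequence along which $m_{n,d_n}\to m$ weak\* and $x_n\to x\in[-\infty,\infty]$. Along it,

$$s_n(d_n)\to s=\sigma(m)/\sqrt{\tau_0(1-\tau_0)}>0.$$

By (3.3), $|\hat m_n-m|=o_{\mathbb P}(1)$. Lemmas 3.2 and 3.3 let us replace both $m_{n,d_n}$ and $\hat m_n$ by $m$, in the expansion of $\widehat M_n$ and in the normalizer.

Now $m(\mathbb U_n)$ converges weakly to $\sigma(m)W$, where $W$ is a standard Brownian motion. The process $H_{\tau_0}W$ consists of two independent bridges and is independent of $(W(\tau_0),W(1))$. Consequently,

$$\Big(\sqrt n\{\widehat M_n-\phi(d_n)\}+\gamma_n(d_n),\ \widehat V_n^{1/2}\Big)\overset d\longrightarrow(sZ,\ sD_{\tau_0}). \tag{3.4}$$

The distribution function $u\mapsto\mathbb E\,\Phi(uD_\tau)$ of $Z/D_\tau$ is strictly increasing, and it is jointly continuous in $(u,\tau)$. Its quantiles are therefore continuous in $\tau$. Hence $\mathbb P_{d_n}(L_n>\Delta_n)\to\Pi(x)$, which proves (2.3).

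The function $\Pi$ is increasing, with $\Pi(0)=\alpha$ and $\Pi(\infty)=1$, and $s_n$ is uniformly bounded. So (i) and (ii) follow from $0\le\gamma_n\le\kappa^2b_n$.

If $n\notin\mathcal N(d_n)$, then $\gamma_n(d_n)\to0$, and (3.4) gives the two limits in (iii). In the logarithmic average, the nonexceptional terms therefore contribute $o(1)$ uniformly. By (2.2), the remaining terms contribute at most $4\kappa^2b_N^2/\log N\to0$. ∎

### 3.3 Proof of Proposition 2.4

Put $M=\|d\|_\infty$ and $r(\ell)=\min_{\ell'\in\partial\phi(d)}|\ell-\ell'|$. Since $\ell_d$ has least energy, $|\ell_d|^2-|\ell|^2\le2\kappa r(\ell)$ on $B^*$. Therefore

$$0\le\frac{|\ell_d|^2}2-A(\lambda)\le\max_{\ell\in B^*}\Big\{\kappa r(\ell)-\frac{M-\ell(d)}\lambda\Big\}.$$

The expression in braces is convex and weak\* continuous, and $B^*$ is the weak\* closed convex hull of the functionals $\pm\delta_t$. It thus suffices to consider $\ell=s\delta_t$ with $s=\pm1$.

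As $r\le2\kappa$, a positive value requires $M-sd(t)\le2\kappa^2\lambda$. By the growth condition, $t$ is then within $O(\lambda^{1/p})$ of some $t'\in\mathcal E(d)$. For small $\lambda$, uniform continuity gives $sd(t')=M$. Hence $r(s\delta_t)\le|\delta_t-\delta_{t'}|=O(\lambda^{\varrho/p})$.

By (3.1), $\gamma_n(d)=O(b_n\lambda_n^{\varrho/p})$, which is $o(1/b_n)$ by (A3). ∎

### 3.4 Proof of Theorem 2.6

By (3.3) and (A4), $|\hat m_n|_n-\sigma(m_{n,d})=o_{\mathbb P}(1)$ uniformly on $\mathcal D$. Write $a=\sqrt n\{\phi(d)-\Delta\}$. The subsequence argument of Section 3.2 gives, uniformly in $d\in\mathcal D$ and $\Delta$,

$$\mathbb P_d(L_n^*>\Delta)=\Phi\Big(\frac{a-\gamma_n(d)}{s_n(d)}-z\Big)+o(1). \tag{3.5}$$

Taking $a=0$ proves the first assertion.

Now let $n\notin\mathcal N(d)$ and $a\ge0$. Put $\ell=\ell_{\lambda_n,d}$ and $\tilde s=\sigma(\ell)/\sqrt{\tau_n(1-\tau_n)}$. Lemma 3.1(c) gives

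$$\sqrt n\,g_d(\ell)\le1/b_n,\qquad\sigma(m_{n,d}-\ell)\le1/b_n .$$

In particular, $\tilde s=s_n(d)+o(1)$ uniformly, and $\tilde s$ stays away from zero.

*Lower bound for the envelope.* Consider the test that rejects when $\sqrt n\{\ell(\tilde d_n)-\phi^*(\ell)-\Delta\}>z\tilde s$. It has level $\alpha$, because $\ell(x)-\phi^*(\ell)\le\phi(x)$ for all $x$. Hence

$$\pi_n(d,\Delta)\ge\Phi\Big(\frac{a-\sqrt n\,g_d(\ell)}{\tilde s}-z\Big). \tag{3.6}$$

*Upper bound for the envelope.* Let $v=\mathbb E[\ell(\epsilon_1)\epsilon_1]$. Expanding the squares in Lemma 3.1(a) gives, for every $\ell'\in B^*$,

$$\ell'(d-\lambda_nv)-\phi^*(\ell')\le\ell(d)-\phi^*(\ell)-\lambda_n\sigma^2(\ell).$$

Thus $\phi(d-\lambda_nv)\le\phi(d)-\lambda_n\sigma^2(\ell)$. By convexity, the same inequality holds with any $u\in[0,\lambda_n]$ in place of $\lambda_n$.

If $a\le b_n\sigma^2(\ell)$, take $u=a/\{\sqrt n\sigma^2(\ell)\}$. Then the pair

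$$\mu_1'=d-(1-\tau_n)uv,\qquad\mu_2'=\tau_nuv \tag{3.7}$$

belongs to the null hypothesis. By the Cameron–Martin formula, its likelihood ratio with respect to $\mathbb P_d$ is

$$\Lambda_n=\exp(-\theta_nY_n-\theta_n^2/2),\qquad Y_n=\frac{\sqrt n\,\ell(\tilde d_n-d)}{\tilde s},\qquad\theta_n=\frac{\sqrt n\,u\,\sigma^2(\ell)}{\tilde s}. \tag{3.8}$$

Here $Y_n$ is standard normal under $\mathbb P_d$ and $\theta_n=a/\tilde s$. The Neyman–Pearson lemma yields $\pi_n(d,\Delta)\le\Phi(a/\tilde s-z)$. Together with (3.5) and (3.6), this proves the claim for $a\le b_n\sigma^2(\ell)$.

For larger $a$, the right sides of (3.5) and (3.6) both tend to one uniformly. ∎

### 3.5 Proof of Theorem 2.7

We use a category argument. For an earlier statistical use of such arguments, see Putter and van Zwet (1996).

*Step 1: reduction to a local statement.* Let $\mathcal X$ be either $H^1([0,1])$ or the closure of $\mathcal S$ in $C^\infty([0,1])$. Both spaces are completely metrizable.

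The set $\mathcal S$ is dense in both. To see this for $H^1$, truncate a nonzero function at the levels $\pm(\|d\|_\infty-\varepsilon)$. The truncations converge to $d$ in $H^1$ and attain their supremum norm on an interval. Constant extension followed by a sufficiently fine mollification preserves such an interval and does not increase the supremum norm.

By the closed graph theorem, $H^1$ embeds continuously in the Cameron–Martin space. For fixed $n$, the law of the sample is therefore continuous in total variation as a function of $d\in\mathcal X$.

For $j\ge3$ define

$$\mathcal B_j(d)=\Big\{n:\ \mathbb P_d\{\sqrt n(T_n-\|d\|_\infty)<-j\}>1-1/j\Big\}.$$

Let $O_j$ be the set of $d\in\mathcal X$ such that $\#(\mathcal B_j(d)\cap[1,N])\ge(1/2-1/j)N$ for some $N\ge j$. The probability above is lower semicontinuous in $d$, so $O_j$ is open.

Suppose each $O_j$ is dense. Then $\bigcap_jO_j\setminus\{0\}$ is residual in $\mathcal X$ and nonempty. For $d$ in this set, with corresponding integers $N_j$, put

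$$\mathcal B=\bigcup_j\big(\mathcal B_j(d)\cap[1,N_j]\big).$$

This set has upper density at least $1/2$. The sets $\mathcal B_j(d)$ decrease in $j$, so each contains all but finitely many elements of $\mathcal B$. This is the asserted divergence.

It remains to approximate each $d\in\mathcal S$ by elements of $O_j$. Fix $d$ and $j$. Let $\mathcal A$ be the set of density one given by the hypothesis, and put $\mathcal A_N=\mathcal A\cap[N/j,N]$. It suffices to find contrasts converging to $d$ whose sets $\mathcal B_j$ contain at least half of $\mathcal A_N$ for large $N$.

Write $M=\|d\|_\infty$. On some interval, $d=sM$ with $s=\pm1$. Choose smooth $f_1,f_2$ with disjoint supports in this interval, such that $0\le sf_i\le1$ and $sf_i=1$ on a subinterval.

We shall use contrasts $d+uh$ with $h$ smooth and $u=R/\sqrt N$, where $R$ is fixed. Let $c$ be the Cameron–Martin norm of $h$. For $n\le N$, the likelihood ratio has second moment at most $e^{R^2c^2}$. Thus, for every event $B$,

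$$\mathbb P_{d+uh}(B)\le e^{R^2c^2/2}\,\mathbb P_d(B)^{1/2}. \tag{3.9}$$

Limits as $N\to\infty$ below are uniform over $n\in\mathcal A_N$.

*Step 2: case (a).* Take $h=f_1-f_2$ and $d_\pm=d\pm uh$. For large $N$, both contrasts lie in $\mathcal S$ and have norm $M+u$.

For $i\le k_0$, the likelihood ratios of observation $i$ are $\Lambda_i^\pm=\exp(\pm u\zeta_i-u^2c^2/2)$, where $\zeta_i\sim N(0,c^2)$ under $\mathbb P_d$. For $i>k_0$ put $\zeta_i=0$ and $\Lambda_i^\pm=1$.

Write $\psi_i=\psi_{n,i}(X_i)$, and let $C>0$ bound $\sum_i\mathbb E_d\psi_i^2$. Set $\bar\psi_i=\psi_i\mathbf 1\{|\zeta_i|\le N^{1/4}\}$ and $S_n=\sum_i\bar\psi_i$. The truncation has no effect with $\mathbb P_d$-probability tending to one. By (3.9),

$$\sqrt n(T_n-\|d_\pm\|_\infty)=S_n-\sqrt n\,u+o_{\mathbb P}(1)\qquad\text{under }\mathbb P_{d_\pm}. \tag{3.10}$$

For large $N$ we have $\Lambda_i^\pm\le2$ whenever $|\zeta_i|\le N^{1/4}$. Hence $S_n$ has variance at most $2C$ under both laws. Furthermore,

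$$\mathbb E_{d_+}\bar\psi_i+\mathbb E_{d_-}\bar\psi_i=\mathbb E_d[\bar\psi_i(\Lambda_i^++\Lambda_i^--2)]-2\,\mathbb E_d[\psi_i\mathbf 1\{|\zeta_i|>N^{1/4}\}].$$

We have $\mathbb E_d(\Lambda_i^++\Lambda_i^--2)^2\le4\{\cosh(u^2c^2)-1\}=O(N^{-2})$. By the Cauchy–Schwarz inequality and the Gaussian tail bound, the right side of the last display is $O(N^{-1})(\mathbb E_d\psi_i^2)^{1/2}$. Summing over $i$ gives

$$\mathbb E_{d_+}S_n+\mathbb E_{d_-}S_n=O(N^{-1/2}).$$

For large $N$ and each $n\in\mathcal A_N$, at least one of these two means is therefore at most $1$. For that sign, Chebyshev's inequality gives $S_n\le1+2\sqrt{Cj}$ with probability at least $1-1/(2j)$.

Choose $R=\sqrt j\,(j+3+2\sqrt{Cj})$. Since $\sqrt n\,u\ge R/\sqrt j$, (3.10) shows that $\mathcal A_N\subset\mathcal B_j(d_+)\cup\mathcal B_j(d_-)$ for large $N$. One of these two sets contains at least half of $\mathcal A_N$, as required.

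*Step 3: case (b).* Let $\ell$ minimize $\sigma$ over $\partial\phi(d)$, and put $v=\mathbb E[\ell(\epsilon_1)\epsilon_1]$. The Cameron–Martin space is dense in $C([0,1])$ and $\ell\ne0$, so $\sigma(\ell)>0$.

Minimality gives $\ell'(v)\ge\sigma^2(\ell)$ for all $\ell'\in\partial\phi(d)$. The directional derivative of $\phi$ is the support function of $\partial\phi(d)$. Hence

$$\|d-tv\|_\infty=M-t\sigma^2(\ell)+o(t),\qquad t\downarrow0 .$$

Put $a=j+1$ and $\Delta_n=M-a/\sqrt n$. There are $t_n=(a+o(1))/\{\sqrt n\sigma^2(\ell)\}$ for which the pairs (3.7), with $t_n$ in place of $u$, satisfy $H_0(\Delta_n)$. These pairs converge to $(d,0)$. Their likelihood ratios are given by (3.8), with $\theta_n$ converging to a positive limit.

The Neyman–Pearson test of this simple null against $\mathbb P_d$ is

$$\chi_n^*=\mathbf 1\{Y_n>z-\theta_n\}=\mathbf 1\{\Lambda_n<c_n\},$$

where $c_n$ converges to a positive limit. Compare it with $\chi_n=\mathbf 1\{T_n>\Delta_n\}$. By validity, $\chi_n$ has asymptotic level at most $\alpha$ at the null pairs. The bound (3.6) holds for the present $\ell$ with $g_d(\ell)=0$. By optimality, the power of $\chi_n$ is thus asymptotically at least that of $\chi_n^*$ along $\mathcal A$. It follows that

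$$\mathbb E_d\big[|\chi_n^*-\chi_n|\,|c_n-\Lambda_n|\big]=\mathbb E_d\big[(\chi_n^*-\chi_n)(c_n-\Lambda_n)\big]\longrightarrow0\qquad\text{along }\mathcal A .$$

The limit law of $c_n-\Lambda_n$ has no atoms. Hence $\mathbb P_d(\chi_n\ne\chi_n^*)\to0$ along $\mathcal A$.

Since $\ell(f_1)+\ell(f_2)\le1$, we may assume $\ell(f_1)\le1/2$. Take $h=f_1-d/M$, so that $\ell(h)\le-1/2$. For large $N$, the contrast $d'=d+uh$ lies in $\mathcal S$ and has norm $M$.

Under $\mathbb P_{d'}$, the statistic $Y_n$ is normal with variance one and mean at most $-R/(2\sqrt j\,\tilde s)$. Choose $R$ so large that $\chi_n^*=0$ with probability at least $1-1/(2j)$ for large $N$. By (3.9), $\chi_n=\chi_n^*$ with $\mathbb P_{d'}$-probability tending to one. Since $\chi_n=0$ means $\sqrt n(T_n-M)\le-(j+1)$, we obtain $\mathcal A_N\subset\mathcal B_j(d')$ for large $N$.

This proves that each $O_j$ is dense. The last assertion of the theorem follows because $\mathcal B$ meets every set of density one infinitely often. Along that intersection, divergence to $-\infty$ contradicts both linearity and optimality, the latter because $\pi_n\ge\alpha$. ∎

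### 3.6 Proof of Theorem 2.8

*Sufficiency.* We select among the closed sets as in Dembo and Peres (1994). Let $k_n(x)$ be the smallest $k\le n$ with $\operatorname{dist}(x,F_k)\le n^{-1/4}$, and put $k_n(x)=1$ if there is none. Define $\Gamma_n(x)=\phi_{k_n(x)}(x)$.

Let $d\in\Theta$, let $F_k$ be the first set containing $d$, and let $h_n\to h$. The earlier sets are closed, so $k_n(d+h_n/\sqrt n)=k$ for large $n$. Hadamard differentiability of $\phi_k$ gives (2.4).

*Necessity.* By passing to subsequences and filling in missing indices, (2.4) also holds along arbitrary $n_j\to\infty$ and $h_j\to h$. Define

$$F_k=\Big\{d\in E:\ |\Gamma_n(x)-\phi(d)|\le n^{-1/2}\text{ whenever }n\ge k\text{ and }\|x-d\|<\frac1{k\sqrt n}\Big\}.$$

These sets are closed because $\phi$ is continuous. They cover $\Theta$ by (2.4) with $h=0$.

Fix $k$ with $F_k\ne\emptyset$. For $x\in F_k$, put $n(x)=\infty$ and $\phi_k(x)=\phi(x)$. For $x\notin F_k$, put

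$$n(x)=\big\lfloor\{2k\operatorname{dist}(x,F_k)\}^{-2}\big\rfloor,\qquad\phi_k(x)=\Gamma_{n(x)}(x),$$

where $\Gamma_0=0$. For integers $n$ with $k\le n\le n(x)$, we claim that

$$|\phi_k(x)-\Gamma_n(x)|\le2n^{-1/2}. \tag{3.11}$$

This is immediate for $x\in F_k$. Otherwise choose $y\in F_k$ with $\|x-y\|<2\operatorname{dist}(x,F_k)$. By the definition of $F_k$, both terms in (3.11) are within $n^{-1/2}$ of $\phi(y)$.

Now let $d\in F_k\cap\Theta$ and $x_j=d+t_jh_j$, where $t_j\downarrow0$ and $h_j\to h$. For $R>0$ set

$$n_j=\min\{n(x_j),\lceil R^2/t_j^2\rceil\}.$$

Since $\operatorname{dist}(x_j,F_k)\le t_j\|h_j\|$, the numbers $t_j\sqrt{n_j}$ eventually lie in a compact subinterval of $(0,\infty)$. Applying (2.4) along their convergent subsequences gives

$$\frac{\Gamma_{n_j}(x_j)-\phi(d)}{t_j}\longrightarrow\ell(h).$$

If $n_j=n(x_j)$, then $\phi_k(x_j)=\Gamma_{n_j}(x_j)$. Otherwise (3.11) bounds their difference by $2t_j/R$. Therefore

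$$\limsup_j\Big|\frac{\phi_k(x_j)-\phi_k(d)}{t_j}-\ell(h)\Big|\le\frac2R .$$

Letting $R\to\infty$ shows that $\phi_k$ is Hadamard differentiable at $d$. ∎
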